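\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assum}{Assumption}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Data-Driven Lambda-Policy Iteration with Randomization\\
for Constrained Linear Systems:\\ Sampling Laws and Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value iteration and $\lambda$-policy iteration with randomization ($\lambda$-PIR) can be implemented for constrained control by fitting a convex quadratic to sampled costs. We determine exactly which laws for sampling the states make this scheme stable on all input-constrained linear-quadratic problems. In dimension two or higher, they are the Gaussian laws, the Student laws, and the beta laws on ellipsoids, which include the uniform ones. Under these laws, fitted value iteration stays between the Riccati and Lyapunov iterations, and $\lambda$-PIR is stable, also with finite samples, once value iteration steps are frequent enough. For every other law under which the fit is well-defined, such as the uniform law on a box or on a grid, and for every discount factor, there is a single-input plant with $A^2=0$ on which the estimates diverge geometrically, whatever the randomization. The proof rests on a classification of the laws under which quadratic regression preserves convexity.
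\end{abstract}

\section{Introduction}
The $\lambda$-policy iteration method of \citet{BI96} interpolates between value iteration (VI) and policy iteration. Its randomized form, $\lambda$-PIR, tosses a coin at each iteration to choose between a VI step and a multistep evaluation \citep[Chapter 2]{B18}. \citet{LJM19} proved convergence of the exact method for contractive models with infinite policies. They also proposed a data-driven version for constrained control, in which states are drawn from a given law and a convex quadratic is fitted to the computed costs by least squares. That version was supported by experiments only, as was the related quadratic approximate dynamic programming (ADP) method of \citet{KB14}. The obstacle is that regression can destroy the contraction property and cause divergence \citep{Ba95,BM95,TV96}. Known guarantees use averagers in place of least squares \citep{G95}, as done recently for input-constrained control by \citet{KA26}, or match the sampling law to one fixed policy \citep{TV97,K11}, or assume bounded approximators with small inherent Bellman error and adequate coverage \citep{MS08}. None of these covers quadratic fits for a saturated linear system, where the policy changes, the parameters are unbounded, and the Bellman operator does not preserve quadratics. A separate literature concerns the shape of a quadratic fit. \citet{HKR02} showed that the least squares quadratic fit of a convex function on a finite set is convex in one variable, but need not be in several. Under a Gaussian law the fit recovers the average Hessian, by the identity of \citet{S81}; this underlies the principal Hessian directions of \citet{L92}. On a disc, polynomial least squares maps functions of one linear form to functions of the same form \citep{LS75}. For linear regression, the related property of having linear conditional means characterizes elliptical laws \citep{E86}.

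Here we ask which sampling laws make the data-driven method stable for every input-constrained linear-quadratic problem. No density or symmetry is assumed. Up to affine maps, the answer is a one-parameter family, which we call Pearson laws. Our contributions are as follows:
\begin{itemize}[noitemsep,topsep=2pt]
\item[(1)] In dimension $n\ge2$, quadratic regression preserves convexity if and only if the sampling law is a Pearson law (Theorem~\ref{thm:class}).
\item[(2)] Under a Pearson law, fitted VI is stable on every problem, and so is $\lambda$-PIR when VI steps are frequent enough (Theorems~\ref{thm:stab} and \ref{thm:sample}). No Bellman error or coverage condition is needed.
\item[(3)] Under any other law, there is a problem on which the method diverges for every outcome of the randomization (Theorem~\ref{thm:div}).
\end{itemize}

Section~\ref{sec:pre} describes the problems, the algorithm and the laws. Section~\ref{sec:proj} studies the regression operator. Stability and divergence are treated in Section~\ref{sec:stab}. Section~\ref{sec:adp} covers finite samples and gives two examples, and Section~\ref{sec:con} concludes.

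\section{Preliminaries}\label{sec:pre}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\rho(\cdot)$ for the spectral radius, and $t_+=\max\{t,0\}$. In estimates, $C$ is a constant that depends only on the problem and the sampling law.

\subsection{Constrained linear systems}
The state space is $\R^n$, and the control set $U\subset\R^m$ is nonempty, compact and convex. It need not contain the origin, so constant input offsets are allowed. Given $Q\succeq0$, $R\succ0$ and $\alpha\in(0,1)$, let
\begin{equation}\label{eq:model}
x^+=Ax+Bu,\qquad H(x,u,J)=x^\top Qx+u^\top Ru+\alpha J(Ax+Bu).
\end{equation}
For a policy $\mu:\R^n\to U$ and $\lambda\in[0,1)$, define
\[
(T_\mu J)(x)=H(x,\mu(x),J),\quad (TJ)(x)=\min_{u\in U}H(x,u,J),\quad
T^{(\lambda)}_\mu=(1-\lambda)\sum_{\ell\ge1}\lambda^{\ell-1}T_\mu^\ell .
\]
The optimal cost is denoted by $J^*$.

\begin{assum}[Finite cost]\label{asm:cost}
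$\alpha\rho(A)^2<1$.
\end{assum}

This admits integrators and undamped oscillators. If $Q\succ0$, it is necessary for $J^*$ to be finite everywhere, since bounded inputs cannot slow an unstable mode that starts far enough out. By a \emph{problem} we always mean a model \eqref{eq:model} that satisfies Assumption~\ref{asm:cost}. Its Lyapunov and Riccati maps are
\[
\mathcal L(P)=Q+\alpha A^\top PA,\qquad
\mathcal R(P)=\mathcal L(P)-\alpha^2A^\top PB(R+\alpha B^\top PB)^{-1}B^\top PA .
\]
Since $\sqrt\alpha A$ is stable, the following is classical \citep{LR95}.

\begin{lemma}\label{lem:ric}
The maps $\mathcal R$ and $\mathcal L$ preserve the positive semidefinite cone and are monotone on it. From any $P\succeq0$, their iterates converge to their unique positive semidefinite fixed points $P_-$ and $P_+$, respectively. The optimal cost without constraints is $x^\top P_-x$, and the cost of the zero input is $x^\top P_+x$.
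\end{lemma}

\subsection{Data-driven $\lambda$-PIR}
Let $\F$ be the space of functions $J(x)=x^\top Px+2q^\top x+c$ with $P$ symmetric. We write $\theta=(P,q,c)$ and $P(J)=P$. Let $\F_+$ be the cone of convex members of $\F$. States are sampled from a probability law $\nu$ on $\R^n$, for which the following is assumed throughout.

\begin{assum}[Identifiability]\label{asm:id}
The law $\nu$ has finite fourth moments, and no nonzero element of $\F$ vanishes $\nu$-almost everywhere.
\end{assum}

Let $\Pi$ and $\Pi_+$ be the nearest point projections of $L^2(\nu)$ onto $\F$ and $\F_+$. The map $\Pi_+$ is nonexpansive and positively homogeneous, and it commutes with adding constants. Starting from $J_0\in\F_+$, and using independent coins, the algorithm computes
\begin{equation}\label{eq:alg}
T_{\mu^k}J_k=TJ_k;\qquad
J_{k+1}=\begin{cases}
\Pi_+T_{\mu^k}J_k,&\text{with probability }p_k,\\
\Pi_+T^{(\lambda)}_{\mu^k}J_k,&\text{with probability }1-p_k.
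\end{cases}
\end{equation}
The policy $\mu^k$ is unique and continuous, because $R\succ0$. The parameters of $J_k$ are $\theta_k=(P_k,q_k,c_k)$. The case $p_k\equiv1$ is \emph{fitted VI}. We call \eqref{eq:alg} \emph{stable} if $\sup_k\E\|\theta_k\|<\infty$ for every $J_0$; the choice of norm is immaterial.

Iteration \eqref{eq:alg} is the large-sample form of Algorithm 1 of \citet{LJM19}, with a linear term added to their quadratic model. That term stays zero if $q_0=0$ and both $U$ and $\nu$ are symmetric about the origin. The next bound shows that the iteration is well-defined.

\begin{lemma}\label{lem:growth}
For all $J\in\F$, all policies $\mu$ and all $\ell\ge1$, we have $|(T_\mu^\ell J)(x)|\le C(1+\|\theta\|)(1+|x|^2)$.
\end{lemma}
\begin{proof}
After a linear change of coordinates, we may assume that
\begin{equation}\label{eq:beta}
\beta:=\max\{\alpha,\alpha\|A\|^2\}<1.
\end{equation}
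Any trajectory from $x$ satisfies $\alpha^{j/2}|x_j|\le\beta^{j/2}(|x|+Cj)$. Hence $\alpha^j(1+|x_j|^2)\le C(1+j)^2\beta^j(1+|x|^2)$, which is summable in $j$.
\end{proof}

\subsection{Pearson laws}
We call $\nu$ a \emph{Pearson law} if, in suitable affine coordinates, it has a density
\begin{equation}\label{eq:pearson}
\nu(x)\propto h(x)^{\frac1{2\tau}-1}\,\mathbf 1_{\{h(x)>0\}},\qquad h(x)=1-\tau|x|^2,\qquad \tau>-\frac1{n+2}.
\end{equation}
For $\tau=0$ this is read as $e^{-|x|^2/2}$. Negative $\tau$ gives the Student laws with finite fourth moments. Positive $\tau$ gives beta laws on ellipsoids, and $\tau=1/2$ gives the uniform ones. The non-Gaussian members are the elliptical laws of Pearson types VII and II \citep{FKN90}.

\section{Convexity preservation by $\Pi$}\label{sec:proj}
We first show that Pearson laws preserve convexity. For the converse, we turn a much weaker property into a system of differential equations for $\nu$. We solve that system in the plane, and then in every dimension. Within this section, $\E$ is expectation under $\nu$.

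The first lemma combines Stein's integration by parts with the classical chord argument for convex functions of one variable.

\begin{lemma}\label{lem:suff}
If $\nu$ is a Pearson law and $f:\R^n\to\R$ is convex and in $L^2(\nu)$, then $\Pi f$ is convex.
\end{lemma}
\begin{proof}
In the coordinates of \eqref{eq:pearson}, differentiation gives
\[
\nabla(h\nu)=-x\nu,\qquad \nabla(h^2\nu)=-(1+2\tau)xh\nu,\qquad
\nabla^2(h^2\nu)=(1+2\tau)(xx^\top-hI)\nu .
\]
Fix a unit vector $v$, and let $m(x)=(v^\top x)^2-h(x)$. Take a line parallel to $v$ that meets $\{h>0\}$, and $J\in\F$. Integrating by parts twice along the line,
\begin{equation}\label{eq:line}
(1+2\tau)\int Jm\,\nu=2\,v^\top P(J)v\int h^2\nu .
\end{equation}
The boundary terms vanish. For $\tau>0$ this is because $h\nu$ vanishes on the boundary, and otherwise because $\nu(x)=o(|x|^{-n-4})$.

On the line, $m$ is a quadratic with leading coefficient $1+\tau>0$, and by \eqref{eq:line} it is orthogonal to affine functions. So it has two distinct real roots. Let $l$ be the affine function on the line that agrees with $f$ at these roots. Convexity gives $(f-l)m\ge0$, so $\int fm\,\nu\ge0$ on almost every such line. Thus $\E[fm]\ge0$. Since $m\in\F$, we have $\E[fm]=\E[(\Pi f)m]$, and by \eqref{eq:line} this is a positive multiple of $v^\top P(\Pi f)v$.
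\end{proof}

Now let $\nu$ be arbitrary and $n\ge2$. By the Riesz representation theorem, there is a symmetric matrix $M(x)$ with entries in $\F$ such that
\[
P(\Pi f)=\E[Mf],\qquad f\in L^2(\nu).
\]
We have $\E M=0$, and the entries $M_{ij}$, $i\le j$, are linearly independent. Taking $f=M_{ij}$ shows that
\begin{equation}\label{eq:regular}
M(x)=N(xx^\top)+\text{terms of degree at most one},
\end{equation}
where $N(W)=\E[M\tr(MW)]$. The operator $N$ on symmetric matrices is self-adjoint and positive definite for the trace inner product.

We call a symmetric matrix field \emph{regular} if it has the form \eqref{eq:regular} with some self-adjoint positive definite $N$. Regularity passes from $M$ to $L^\top M(x_0+Ly)L$ for injective $L$. It is therefore preserved by affine changes of coordinates and by restriction to planes. It also implies that
\begin{equation}\label{eq:lead}
t\mapsto v^\top M(x+tv)v\quad\text{has a positive $t^2$ coefficient for every }v\ne0.
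\end{equation}

For $b\ne0$ and a compact interval $\mathcal I$, let $f_{b,\mathcal I}(x)=\dist(b^\top x,\mathcal I)^2$. These are the functions that one saturating input produces.

\begin{lemma}\label{lem:ridge}
Suppose that $P(\Pi_+f_{b,\mathcal I})$ is a multiple of $bb^\top$ for all $b$ and $\mathcal I$. Then
\begin{equation}\label{eq:fourier}
\E\big[M(x)e^{\mathrm i\xi^\top x}\big]\in\mathbb C\,\xi\xi^\top\qquad\text{for all }\xi\in\R^n,
\end{equation}
and, in the sense of distributions,
\begin{equation}\label{eq:curl}
\partial_k(M_{ij}\nu)=\partial_j(M_{ik}\nu)\qquad\text{for all }i,j,k.
\end{equation}
\end{lemma}
\begin{proof}
Fix $b$ and write $t=b^\top x$. Let $V$ be the span of $t^2$ and the affine functions of $x$. Let $e_r$ be the component of $(t-r)_+^2$ orthogonal to $V$. It is continuous in $r$ and tends to zero in $L^2(\nu)$ as $r\to\infty$. It also tends to zero as $r\to-\infty$, because $(t-r)_+^2+(r-t)_+^2\in V$.

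For $\mathcal I=[l,r]$ we have
\[
f_{b,\mathcal I}=(t-l)^2+(t-r)_+^2-(t-l)_+^2 .
\]
This tends to $(t-l)^2$ as $r\downarrow l$. So for $r$ near $l$, the matrix $P(\Pi_+f_{b,\mathcal I})$ is a strictly positive multiple of $bb^\top$. Then $\Pi_+f_{b,\mathcal I}$ lies in $V$ and can be perturbed in every direction of $V$ within $\F_+$. It is therefore the orthogonal projection onto $V$, and its residual is $e_r-e_l$. Optimality over the cone $\F_+$ gives
\[
\E[(e_r-e_l)J]\le0\qquad\text{for all }J\in\F_+.
\]
It follows that the continuous function $r\mapsto\E[e_rJ]$ is nonincreasing. It vanishes at $\pm\infty$, so it is zero. As $\F_+$ spans $\F$, we obtain $\Pi(t-r)_+^2\in V$ for all $r$.

Let $W$ be symmetric with $b^\top Wb=0$. We have shown that $\E[\tr(WM)(t-r)_+^2]=0$ for all $r$. Differentiating three times in $r$, the image of the signed measure $\tr(WM)\nu$ under $x\mapsto t$ is zero. This proves \eqref{eq:fourier}, and \eqref{eq:curl} follows by taking Fourier transforms.
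\end{proof}

Both conclusions are unchanged by affine changes of coordinates. For smooth $\nu$, \eqref{eq:curl} says that $\nu M$ is locally a Hessian, so it also passes to planes.

\begin{lemma}\label{lem:plane}
Let $M$ be a regular field on $\R^2$. Let $\nu$ be a smooth, positive, nonconstant solution of \eqref{eq:curl} on a disc where $\det M\ne0$. Then there are constants $\varepsilon$ and $K$ such that $\omega=(\nu^\varepsilon-1)/\varepsilon$, read as $\log\nu$ if $\varepsilon=0$, is a quadratic polynomial with definite Hessian, and
\begin{equation}\label{eq:form}
M=K\big[(1+\varepsilon)\nabla\omega\nabla\omega^\top+(1+\varepsilon\omega)\nabla^2\omega\big].
\end{equation}
The constants are determined by $\nu$ and $v^\top Mv$ on any one segment of direction $v$ in the disc.
\end{lemma}
\begin{proof}
Write $x^\perp=(-x_2,x_1)^\top$, $D=\det M$, and $\{f,g\}=\partial_1f\,\partial_2g-\partial_2f\,\partial_1g$. A numerical subscript on a polynomial denotes its homogeneous part of that degree. By Euler's identity, nonzero forms $f,g$ of positive degrees $i,j$ with $\{f,g\}=0$ have $f^j$ proportional to $g^i$.

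The self-adjoint operators on symmetric $2\times2$ matrices form a space of dimension six. It is spanned by the five-dimensional space of fully symmetric tensors and the adjugate map. Hence
\[
N(xx^\top)=\nabla^2\Phi_4+s\,x^\perp x^{\perp\top}
\]
for a quartic form $\Phi_4$ and a scalar $s$. The form $\Phi_4=x^\top N(xx^\top)x/12$ is positive definite.

The curls $\partial_1M_{i2}-\partial_2M_{i1}$ of the two rows form the vector $(3sx+y)^\perp$, for a constant vector $y$. So \eqref{eq:curl} reads $M(\nabla\log\nu)^\perp=-(3sx+y)^\perp$, or equivalently
\begin{equation}\label{eq:log}
\nabla\log\nu=-M(3sx+y)/D .
\end{equation}
The curl of the vector field $M(3sx+y)$ is $(3sx+y)^\top(3sx+y)^\perp=0$. This field is therefore $\nabla F$ for a polynomial $F$. Taking the curl of \eqref{eq:log} gives $\{D,F\}=0$.

\emph{The case $s=0$ is impossible.} Here $y\ne0$, since $\nu$ is not constant, and the top part of $F$ is $F_3=y^\top\nabla\Phi_4\ne0$. Also $D_4=\det\nabla^2\Phi_4\ne0$, since $\nabla^2\Phi_4\succ0$ at a minimizer of $\Phi_4$ on the unit circle. Thus $D_4^3$ is proportional to $F_3^4$. By unique factorization, $F_3$ is the cube of a linear form. Let $z\ne0$ lie in the kernel of that form. Then $z^\top N(xx^\top)y=z^\top\nabla F_3=0$ for all $x$. This means $N(yz^\top+zy^\top)=0$, contradicting positive definiteness.

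\emph{Terms of degree four.} As $s\ne0$, we may translate so that $y=0$. The rows of $M-s\,x^\perp x^{\perp\top}$ are then curl-free, so
\[
M=\nabla^2(\Phi_4+\Phi_3+\Phi_2)+s\,x^\perp x^{\perp\top},\qquad
Mx=\nabla G,\qquad G=3\Phi_4+2\Phi_3+\Phi_2,
\]
and $\{D,G\}=0$. Since $D_4=\det\nabla^2\Phi_4+12s\Phi_4$, the form $\det\nabla^2\Phi_4$ is a multiple of $\Phi_4$. The Hessian determinant of a binary quartic does not vanish at a simple complex root. So all roots of $\Phi_4$ are multiple, and $\Phi_4$ is the square of a positive definite quadratic form. After a linear change of coordinates, which rescales $s$, we have $\Phi_4=|x|^4$. Then
\[
N(xx^\top)=(8-s)xx^\top+(4+s)|x|^2I .
\]
Positive definiteness of $N$ means $-16<s<8$. The displayed matrix has determinant $12(4+s)|x|^4$ and adjugate $12|x|^2I-(8-s)xx^\top$.

\emph{Terms of lower degree.} The polynomial $E=D-4(4+s)G$ has degree at most three, and $\{E,G\}=0$. Its top part is therefore rotation invariant, which forces $E_3=0$. With $\Delta$ denoting the Laplacian,
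\[
E_3=12|x|^2\Delta\Phi_3-(80+2s)\Phi_3 .
\]
Hence $\Phi_3=|x|^2l(x)$ with $l$ linear. As $\Delta\Phi_3=8l$, we get $(16-2s)l=0$, so $\Phi_3=0$. Now
\[
E_2=12|x|^2\Delta\Phi_2-(32+2s)\Phi_2
\]
is rotation invariant, and hence so is $\Phi_2$. With $a=8-s$ and $e=4+s$, we have shown that for some $d$,
\begin{equation}\label{eq:iso}
M=a\,xx^\top+(e|x|^2+d)I .
\end{equation}

\emph{Conclusion.} Here $a-2e=-3s\ne0$, and \eqref{eq:log} becomes $\nabla\log\nu=(a-2e)x/(e|x|^2+d)$. Put $\varepsilon=2e/(a-2e)$. Then $\nu^\varepsilon=c_0(e|x|^2+d)$ for some $c_0\ne0$, and $\nabla\omega=c_0(a-2e)x$. Substitution gives \eqref{eq:form}. On a segment $x_0+tv$, the rational function $t\,\frac{d}{dt}\log\nu$ has limit $2/\varepsilon$ at infinity, which is infinite if $\varepsilon=0$. This determines $\varepsilon$, and then \eqref{eq:lead} and \eqref{eq:form} determine $K$.
\end{proof}

\begin{lemma}\label{lem:iso}
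Let $n\ge2$. If the law $\nu$ and its field $M$ satisfy \eqref{eq:curl}, then $M$ has the form \eqref{eq:iso} in suitable affine coordinates.
\end{lemma}
\begin{proof}
Let $Z$ be the algebraic set where $M$ has rank at most one. We first show that $Z\ne\R^n$. Otherwise $M=0$ wherever $\tr M=0$. The quadratic $\tr M$ is nonzero and has mean zero, so it is negative at some point $x_0$. Since $\tr N(I)>0$, its top part is positive on an open set of directions. On each line through $x_0$ in such a direction, $\tr M$ has two distinct roots, and all entries of $M$ share them. Thus $M(x)=\tr M(x)\,M(x_0)/\tr M(x_0)$ on an open set. This contradicts the linear independence of the entries.

Outside $Z$, the linear map $g\mapsto(M_{ij}g_k-M_{ik}g_j)_{ijk}$ is injective. There \eqref{eq:curl} gives $\nabla\nu=\chi\nu$ for a real-analytic vector field $\chi$. By bootstrapping, $\nu$ has a smooth density outside $Z$. On each component of $\R^n\setminus Z$, this density is either zero, or positive and analytic. We distinguish two cases.

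\emph{Case 1: $\nabla\nu(x_0)\ne0$ at some $x_0\notin Z$.} Call a pair $(v,w)$ good if the $2\times2$ matrix $[v\ w]^\top M(x_0)[v\ w]$ is nonsingular and neither vector is orthogonal to $\nabla\nu(x_0)$. This is the nonvanishing of a nonzero polynomial. So good pairs exist, and a vector that belongs to one has a dense set of partners.

Lemma~\ref{lem:plane} applies near $x_0$ in the plane through $x_0$ spanned by any good pair. Pairs that share a vector give the same $\varepsilon$ and $K$. Fix $v$ in a good pair, and define $\omega$ near $x_0$ with its $\varepsilon$. The analytic function $\omega$ is quadratic along a dense set of lines through $x_0$, so it is a quadratic polynomial.

Let $\widetilde M$ be the right side of \eqref{eq:form}, and let $w$ be a partner of $v$. Then $w^\top Mw=w^\top\widetilde Mw$ on every plane through $x_0$ spanned by $w$ and one of its partners, and hence on $\R^n$. Such $w$ are dense, so $M=\widetilde M$. The leading coefficient in \eqref{eq:lead} for a direction $z$ is now a constant times $(z^\top\nabla^2\omega\,z)^2$. Hence $\nabla^2\omega$ is definite. Coordinates in which $\omega=\pm|x|^2+\text{const}$ give \eqref{eq:iso}.

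\emph{Case 2: the density is locally constant outside $Z$.} This includes laws concentrated on $Z$. By \eqref{eq:curl} and the symmetry of $M$, there is a distribution $\sigma$ with $\nabla^2\sigma=M\nu$. Its Hessian is a measure, so $\sigma\in W^{1,1}_{\rm loc}$. On each component of $\R^n\setminus Z$, it is a polynomial whose Hessian is a constant multiple of $M$. These polynomials do not all agree. If they did, the finite measure $M\nu$ would have a polynomial density and would vanish, contrary to Assumption~\ref{asm:id}.

Outside a closed semialgebraic set of dimension at most $n-2$, which does not disconnect $\R^n$, the set $Z$ is a smooth hypersurface. So two different polynomials meet along a smooth piece $\Gamma$ of it. Let $\Psi\ne0$ be their difference, so that $\nabla^2\Psi=c_1M$ for some constant $c_1$. Since $\sigma\in W^{1,1}_{\rm loc}$, we have $\Psi=0$ on $\Gamma$. The restriction of $M\nu$ to $\Gamma$ is then $\pm(\partial_{\mathbf n}\Psi)\mathbf n\mathbf n^\top$ times surface measure, where $\mathbf n$ is the unit normal.

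Suppose $\partial_{\mathbf n}\Psi\ne0$ on an open part of $\Gamma$. There $M$ is a multiple of $\mathbf n\mathbf n^\top$, so $v^\top Mv=0$ and $v^\top\nabla^2\Psi\,v=0$ for all tangent vectors $v$. The second equality says that this part of $\Gamma$ is flat. The first then contradicts \eqref{eq:lead}.

Hence $\Psi$ and $\nabla\Psi$ both vanish on $\Gamma$. So $\Psi$ is not affine, $c_1\ne0$, and $\Psi$ is a quartic with definite top part. It has a repeated real factor, because the singular zeros of a square-free polynomial have dimension at most $n-2$. Definiteness excludes a linear factor. Thus $\Psi=\pm\omega^2$ for a quadratic $\omega$ with definite Hessian, and $M=\nabla^2\Psi/c_1$ has the form \eqref{eq:iso} in suitable coordinates.
\end{proof}

\begin{theorem}\label{thm:class}
Let $n\ge2$. The following are equivalent:
\begin{itemize}[noitemsep,topsep=2pt]
\item[(a)] $\nu$ is a Pearson law.
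\item[(b)] $\Pi f$ is convex for every convex $f:\R^n\to\R$ in $L^2(\nu)$.
\item[(c)] $P(\Pi_+f_{b,\mathcal I})$ is a multiple of $bb^\top$ for all $b\ne0$ and all compact intervals $\mathcal I$.
\end{itemize}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:suff} shows that (a) implies (b). Assume (b). Both $f_{b,\mathcal I}$ and $(b^\top x)^2-f_{b,\mathcal I}$ are convex. So $\Pi_+f_{b,\mathcal I}=\Pi f_{b,\mathcal I}$ and $0\preceq P(\Pi f_{b,\mathcal I})\preceq bb^\top$, which gives (c).

Assume (c). By Lemmas~\ref{lem:ridge} and \ref{lem:iso}, we may take $M$ as in \eqref{eq:iso}. Positive definiteness of $N$ gives $a>0$ and $a+ne>0$, and then $\E\tr M=0$ gives $d<0$.

For $v\perp b$, \eqref{eq:fourier} yields $\E[(v^\top x)(b^\top x)e^{\mathrm ir b^\top x}]=0$ for all real $r$. So $\E[(v^\top x)e^{\mathrm ir b^\top x}]$ does not depend on $r$. Averaging over long intervals of $r$ shows that it equals $\E[(v^\top x)\mathbf 1_{\{b^\top x=0\}}]$. For almost every $b$, the hyperplane $b^\top x=0$ carries no mass outside the origin, and this value is zero. By continuity, the characteristic function of $\nu$ has zero derivative tangent to every sphere about the origin. Thus $\nu$ is rotation invariant.

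We therefore have $x_j\partial_k\nu=x_k\partial_j\nu$, and \eqref{eq:curl} with $i=j\ne k$ reduces to
\[
\nabla\big((e|x|^2+d)\nu\big)=a\,x\nu .
\]
After scaling $x$, this is Pearson's equation $\nabla(h\nu)=-x\nu$ with $h=1-\tau|x|^2$ and $\tau=e/a$. If $\tau=0$, then $\nu$ is Gaussian. Otherwise $\nu$ is a multiple of $|h|^{1/(2\tau)-1}$ on each component of $\{h\ne0\}$. If $\tau<0$, this is \eqref{eq:pearson}, and finite fourth moments force $\tau>-1/(n+2)$. If $\tau>0$, finite mass forces $\nu=0$ on $\{h<0\}$. Then $h\nu$ is a multiple of $h_+^{1/(2\tau)}$, whose gradient is an integrable function. By Pearson's equation, $\nu$ has no mass on the sphere $\{h=0\}$. This proves (a).
\end{proof}

\section{Stability of data-driven $\lambda$-PIR}\label{sec:stab}
The operator $\Pi_+T$ need not be monotone or contractive. Under a Pearson law, however, $\Pi$ is monotone with respect to curvature, and this is enough.

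\begin{theorem}\label{thm:stab}
Let $\nu$ be a Pearson law. For every problem, the following hold.
\begin{itemize}[noitemsep,topsep=2pt]
\item[(a)] Fitted VI is stable and has a fixed point. Its iterates satisfy $J_{k+1}=\Pi TJ_k$ and
\begin{equation}\label{eq:sandwich}
\mathcal R^k(P_0)\preceq P_k\preceq\mathcal L^k(P_0).
\end{equation}
\item[(b)] There is $\bar p<1$ such that \eqref{eq:alg} is stable for every $\lambda\in[0,1)$ whenever $p_k\ge\bar p$ for all $k$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $J\in\F_+$ have parameters $\theta=(P,q,c)$. Then
\begin{gather*}
(TJ)(x)=x^\top\mathcal L(P)x+2\alpha q^\top Ax+\alpha c+\psi(x),\\
\psi(x)=\min_{u\in U}\big\{u^\top(R+\alpha B^\top PB)u+2\alpha(q+PAx)^\top Bu\big\}.
\end{gather*}
As a minimum of affine functions, $\psi$ is concave. So $x^\top\mathcal L(P)x-TJ$ is convex. Completing the square in $u$ shows that $H(x,u,J)-x^\top\mathcal R(P)x$ is jointly convex in $(x,u)$. Minimizing over the convex set $U$, we find that $TJ-x^\top\mathcal R(P)x$ is convex.

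Let $\theta^+=(P^+,q^+,c^+)$ be the parameters of $\Pi TJ$. Since $\Pi$ is linear and fixes $\F$, Lemma~\ref{lem:suff} gives
\[
0\preceq\mathcal R(P)\preceq P^+\preceq\mathcal L(P).
\]
Hence $\Pi_+TJ=\Pi TJ$, and \eqref{eq:sandwich} follows from Lemma~\ref{lem:ric}.

For the other parameters, use coordinates in which \eqref{eq:beta} holds, so that also $\alpha\|A\|\le\beta$. As $U$ is bounded, $|\psi(x)-\psi(0)|\le C\|P\||x|$ and $|\psi(0)|\le C(1+\|P\|+|q|)$. Consequently,
\[
\|P^+\|\le\beta\|P\|+C,\qquad |q^+|\le\beta|q|+C\|P\|,\qquad |c^+|\le\beta|c|+C(1+\|P\|+|q|).
\]
Take the norm $\|\theta\|=\|P\|+\eta|q|+\eta^2|c|$ with $\eta>0$ small. Then for some $\bar\beta<1$,
\begin{equation}\label{eq:drift}
\|\theta^+\|\le\bar\beta\|\theta\|+C .
\end{equation}
So fitted VI is stable. The continuous map $\theta\mapsto\theta^+$ preserves the intersection of $\F_+$ with a large closed ball, and Brouwer's theorem gives a fixed point.

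By Lemma~\ref{lem:growth} and nonexpansiveness of $\Pi_+$, a multistep update satisfies $\|\theta_{k+1}\|\le C(1+\|\theta_k\|)$, with $C$ independent of $\lambda$. Therefore
\[
\E\|\theta_{k+1}\|\le\big(\bar\beta+C(1-p_k)\big)\E\|\theta_k\|+C,
\]
which proves (b).
\end{proof}

Under any other law, regression creates curvature in a direction along which the target is constant. A plant can feed this curvature back with arbitrarily large gain while keeping all its eigenvalues at zero.

\begin{theorem}\label{thm:div}
Let $n\ge2$, and suppose that $\nu$ is not a Pearson law. For every $\alpha\in(0,1)$ and $\lambda\in[0,1)$, there is a problem with one input, $A^2=0$, $Q=I$ and $R=1$, on which \eqref{eq:alg} started from $J_0=0$ satisfies
\[
\|P_k\|\ge2^{k-1}\qquad\text{for all }k\ge1,
\]
for every sequence of outcomes of the coins.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:class}, there are $b$ and $\mathcal I$ such that $P^\circ=P(\Pi_+f_{b,\mathcal I})$ is not a multiple of $bb^\top$. Since $P^\circ\succeq0$, there is $v\perp b$ with $v^\top P^\circ v=1$. For a gain $\kappa>0$ chosen below, consider
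\[
x^+=\kappa v\,(b^\top x-u),\qquad U=\mathcal I .
\]
Here $A=\kappa vb^\top$, so $A^2=0$. Write $t=b^\top x$. For $J\in\F_+$ with $v^\top Pv>0$, put
\[
\pi=\alpha\kappa^2v^\top Pv,\qquad \zeta=\frac{v^\top q}{\kappa\,v^\top Pv}.
\]
Then $\alpha J(x^+)=\pi(t-u+\zeta)^2+\text{const}$. The greedy control $\mu$ depends only on $t$: it is the point of $\mathcal I$ nearest to $\pi(t+\zeta)/(1+\pi)$.

After one transition, $t=0$. So the second control, and all later states and controls, do not depend on $x$. Up to a constant, the function to be projected in \eqref{eq:alg} is therefore
\begin{equation}\label{eq:target}
Y=|x|^2+\mu^2+w\pi(t-\mu+\zeta)^2+(1-w)\alpha\kappa^2|v|^2(t-\mu)^2,
\end{equation}
where $w=1$ for a VI step and $w=1-\lambda$ otherwise. Let
\[
\Lambda=w\pi+(1-w)\alpha\kappa^2|v|^2\ge(1-\lambda)\pi.
\]
As $\pi\to\infty$ and $\zeta\to0$, both $(t-\mu+\zeta)^2$ and $(t-\mu)^2$ tend to $f_{b,\mathcal I}$ in $L^2(\nu)$, by dominated convergence. Hence $Y/\Lambda\to f_{b,\mathcal I}$, uniformly in $\kappa$ and $w$. By continuity and homogeneity of $\Pi_+$, there are positive constants $\pi_0,\zeta_0,C_0$, independent of $\kappa$, such that the next iterate satisfies
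\[
v^\top P^+v\ge\Lambda/2,\qquad |v^\top q^+|\le C_0\Lambda
\qquad\text{whenever }\pi\ge\pi_0,\ |\zeta|\le\zeta_0 .
\]
In that case $\pi^+\ge\alpha\kappa^2(1-\lambda)\pi/2$ and $|\zeta^+|\le2C_0/\kappa$. Choose $\kappa$ so large that
\[
\alpha\kappa^2(1-\lambda)\ge4,\qquad 2C_0/\kappa\le\zeta_0,\qquad \alpha\kappa^2|v|^2\ge\pi_0 .
\]
The region $\{\pi\ge\pi_0,\ |\zeta|\le\zeta_0\}$ is then invariant, and $\pi$ at least doubles at each step in it.

For $J_0=0$, the greedy control is constant. The first target is \eqref{eq:target} with $\pi=0$, which is a convex quadratic and is fitted exactly. As $v\perp b$, we get $v^\top P_1v=|v|^2$ and $v^\top q_1=0$. So $J_1$ lies in the invariant region, and $v^\top P_kv\ge2^{k-1}|v|^2$.
\end{proof}

The two theorems together give the characterization.

\begin{corollary}\label{cor:main}
Fix $n\ge2$, $\alpha\in(0,1)$ and $\lambda\in[0,1)$. The following are equivalent:
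\begin{itemize}[noitemsep,topsep=2pt]
\item[(a)] $\nu$ is a Pearson law.
\item[(b)] Fitted VI is stable on every problem with discount factor $\alpha$.
\item[(c)] On every such problem, \eqref{eq:alg} is stable for some choice of probabilities $p_k\in(0,1)$.
\end{itemize}
\end{corollary}

The bounds \eqref{eq:sandwich} also control the error in a weighted sup-norm, with a constant that depends on neither the dimension nor the discount factor.

\begin{corollary}\label{cor:two}
Let $\nu$ be a Pearson law, and let $0$ be an interior point of $U$. For $W\succ0$, put $\|f\|_W=\sup_{x\ne0}|f(x)|/x^\top Wx$. Then fitted VI satisfies
\[
\limsup_{k\to\infty}\|x^\top P_kx-J^*\|_W\le2\inf_P\|x^\top Px-J^*\|_W .
\]
\end{corollary}
\begin{proof}
Let $\delta=\|x^\top(P_+-P_-)x\|_W$. By Lemma~\ref{lem:ric}, $x^\top P_-x\le J^*(x)\le x^\top P_+x$. Together with \eqref{eq:sandwich}, this bounds the left side by $\delta$.

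Since the inputs are bounded, $J^*(rx)/r^2\to x^\top P_+x$ as $r\to\infty$. For fixed $j$ and $x$ and small $r$, the unconstrained optimal inputs from $rx$ for $j$ stages with terminal matrix $P_+$ are feasible. Following them by zero inputs gives $J^*(rx)/r^2\le x^\top\mathcal R^j(P_+)x$. Hence $J^*(rx)/r^2\to x^\top P_-x$ as $r\to0$. Every $P$ therefore has $\|x^\top Px-J^*\|_W\ge\max_\pm\|x^\top(P-P_\pm)x\|_W\ge\delta/2$.
\end{proof}

\begin{remark}
For $n=1$, the chord argument of Lemma~\ref{lem:suff} applies to every law, with $m$ its monic orthogonal polynomial of degree two. So Theorem~\ref{thm:stab} holds for all $\nu$, and scalar experiments cannot reveal the instability.
\end{remark}

\section{Application to ADP}\label{sec:adp}
We now pass to finite samples, and then illustrate the results on two planar systems.

\subsection{Implementation with finite samples}
The sampled algorithm follows \citet{LJM19}. At iteration $k$ it tosses the coin and draws fresh independent states $x^1,\dots,x^S$ from $\nu$. It computes $y^i=(T_{\mu^k}^{L_i}J_k)(x^i)$. In a VI step, $L_i=1$. Otherwise the $L_i$ are drawn independently, with $\mathbb P(L_i=\ell)=(1-\lambda)\lambda^{\ell-1}$. Then $J_{k+1}$ minimizes $\sum_i(J(x^i)-y^i)^2$ over $J\in\F_+$.

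\begin{theorem}\label{thm:sample}
Let $\nu$ be a Pearson law. For every problem, there are $\gamma>0$, $\bar p<1$ and $\bar S$ such that the sampled algorithm satisfies $\sup_k\E\|\theta_k\|^\gamma<\infty$ for all $J_0\in\F_+$, $\lambda\in[0,1)$, $p_k\ge\bar p$ and $S\ge\bar S$.
\end{theorem}
\begin{proof}
Write $J(x)=\phi(x)^\top\theta$, where $\phi$ has $d=\dim\F$ components. Let $\Sigma=S^{-1}\sum_i\phi(x^i)\phi(x^i)^\top$, and let $g_S$ be its least eigenvalue. We first show that for some $\gamma\in(0,1/2]$,
\begin{equation}\label{eq:gram}
\sup_{S\ge d}\E\,g_S^{-2\gamma}<\infty .
\end{equation}

For $S=d$, the determinant of $\Sigma$ is a nonzero polynomial on $\R^{nd}$, of degree $j$, say. In a suitable direction it has degree $j$ with a constant nonzero leading coefficient. So $\{\det\Sigma\le\epsilon\}$ meets each line in that direction in a set of length at most $C\epsilon^{1/j}$. A Pearson density lies in $L^r(\R^n)$ for some $r>1$. By the inequalities of H\"older and Markov, for every radius $K\ge1$,
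\[
\mathbb P(\det\Sigma\le\epsilon)\le C\big(K^{nd-1}\epsilon^{1/j}\big)^{1-1/r}+CK^{-4}.
\]
Taking $K$ to be a small negative power of $\epsilon$ shows that $\det\Sigma$ has a finite negative moment. Since $g_d\ge\det\Sigma/(\tr\Sigma)^{d-1}$ and $\E\tr\Sigma<\infty$, so does $g_d$. For $S\ge d$, form $\lfloor S/d\rfloor$ disjoint blocks of $d$ samples. Then $g_S$ is at least half the average of the corresponding copies of $g_d$, and Jensen's inequality gives \eqref{eq:gram}.

Now condition on $\theta_k$ and on the coin. Let $\theta^\circ$ be the parameter of $\Pi TJ_k$ in a VI step, and zero otherwise. It is feasible in both cases, by Theorem~\ref{thm:stab}. The optimality condition of constrained least squares gives
\[
(\theta_{k+1}-\theta^\circ)^\top\Sigma(\theta_{k+1}-\theta^\circ)\le(\theta_{k+1}-\theta^\circ)^\top\xi,\qquad
\xi=\frac1S\sum_i\phi(x^i)\big(y^i-\phi(x^i)^\top\theta^\circ\big).
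\]
So $|\theta_{k+1}-\theta^\circ|\le|\xi|/g_S$. By \eqref{eq:gram} and the inequalities of Cauchy--Schwarz and Jensen, $\E|\theta_{k+1}-\theta^\circ|^\gamma\le C(\E|\xi|)^\gamma$.

By Lemma~\ref{lem:growth}, the summands of $\xi$ are bounded by $C(1+\|\theta_k\|)(1+|x^i|^4)$. Hence $\E|\xi|\le C(1+\|\theta_k\|)$. In a VI step, the summands are also independent and centered. Splitting them at $|x^i|=S^{1/16}$, and using the variance for the bounded part, gives $\E|\xi|\le\delta_S(1+\|\theta_k\|)$, where $\delta_S\to0$ does not depend on $\theta_k$. Combining this with \eqref{eq:drift},
\[
\E\big[\|\theta_{k+1}\|^\gamma\,\big|\,\theta_k\big]\le\big(\bar\beta^\gamma+C\delta_S^\gamma+C(1-p_k)\big)\|\theta_k\|^\gamma+C .
\]
The coefficient is uniformly below one for large $S$ and $\bar p$ near one.
\end{proof}

\subsection{Examples}
\begin{exmp}[A square and a disc]\label{ex:box}
Let $v=(1,-1)^\top$, $b=(1,1)^\top$, $t=x_1+x_2$, and
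\[
x^+=5v\,(t-u),\qquad U=[-1,1],\qquad Q=I,\qquad R=1,\qquad\alpha=0.95 .
\]
Run fitted VI from $J_0=0$ with a law symmetric about the origin, so that $q_k=0$. Let $s_k=v^\top P_kv$, so $s_1=2$. With $\pi=23.75\,s_k$ and $d=1-1/\pi$,
\[
TJ_k=|x|^2+\frac{\pi}{1+\pi}\,t^2+\frac{\pi^2}{1+\pi}\,f+\text{const},\qquad f=(|t|-2+d)_+^2 .
\]

First let $\nu$ be uniform on $[-1,1]^2$. The matrix $P=P(\Pi f)$ has entries $P_{ii}=\frac{45}4\E[(x_i^2-\frac13)f]$ and $P_{12}=\frac92\E[x_1x_2f]$, and its eigenvectors are $v$ and $b$. Integrating over the two corner triangles where $f>0$ gives
\[
v^\top Pv=\frac{d^4(10-9d+2d^2)}{40},\qquad b^\top Pb=\frac{d^4(40-21d+3d^2)}{40}.
\]
Both are positive, so the convexity constraint is inactive. For $s_k\ge2$,
\[
s_{k+1}=2+\frac{\pi^2}{1+\pi}\cdot\frac{d^4(10-9d+2d^2)}{40}\ge1.5\,s_k .
\]
The sequence is approximately $2,\ 5.3,\ 11.2,\ 21.7,\ 40.5,\dots$, and it diverges.

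Now let $\nu$ be uniform on any disc centered at the origin. Theorem~\ref{thm:class} gives $v^\top P(\Pi f)v=0$, so $s_k=2$ for all $k\ge1$. Since $J^*$ is $|x|^2$ plus a function of $t$, the difference $J_k-J^*$ is constant on the line $\R v$ of possible next states. Every $\mu^k$ with $k\ge1$ is therefore exactly optimal.
\end{exmp}

\begin{exmp}[Stability without convergence]\label{ex:cycle}
Let $x^+=(x_1+u,0)^\top$, $U=[-1,1]$, $Q=I$ and $\alpha=0.95$. Let $\nu$ be uniform on the disc of radius $0.1$ about $(1.2,0)$. We run fitted VI from $J_0=0$ and ignore additive constants.

In the limiting case $R=0$, we have $J_1=|x|^2$. The input then saturates on the whole disc, so $J_2=|x|^2+\alpha(x_1-1)^2$. For $J_2$ and all estimates near it, the best next state has first coordinate near $0.49$ and is reachable from the whole disc. All these estimates are thus mapped to $|x|^2$. By continuity, for small $R>0$ the iterates alternate forever between disjoint neighborhoods of these two functions. So stability in Theorem~\ref{thm:stab} cannot be strengthened to convergence.
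\end{exmp}

\section{Conclusions}\label{sec:con}
We characterized the sampling laws under which quadratic least squares implementations of VI and $\lambda$-PIR can be kept stable on all input-constrained linear-quadratic problems. They are the Pearson laws, which are also the only laws under which quadratic regression preserves convexity in several variables. In practice this favors sampling from a Gaussian or an ellipsoid over sampling from a box or a grid. The results do not cover state constraints, and the frequency of VI steps that we require depends on the problem. The general converse uses input intervals that need not contain the origin, although Example~\ref{ex:box} shows that the square already fails with a symmetric one.

\end{document}
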